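# THE EXTENDED LINEAR COMPLEMENTARITY PROBLEM AND ITS LCP REFORMULATIONS — THE LEAST POSSIBLE NONCONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known reduction of an Extended Linear Complementarity Problem (ELCP) with bounded surplus variables to a Linear Complementarity Problem (LCP) gives a matrix whose symmetric part has many negative eigenvalues. We determine, for every ELCP, the least inertia of this symmetric part over all LCPs whose solution set maps affinely onto that of the ELCP. It is $(0,0)$, $(0,1)$, $(1,1)$ or $(1,2)$, and it is attained at linear order. If the map must be one-to-one, the answer becomes topological. For a solution set that is a closed piecewise linear manifold, the least number of negative eigenvalues is then the piecewise linear embedding dimension. It is undecidable whether a bounded system of max-plus-algebraic equations has a one-to-one reformulation with at most five negative eigenvalues. When one exists, its least order has no computable bound.

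**Keywords:** complementarity problems, max-plus algebra, quadratic programming, lower bounds, undecidability

## 1. INTRODUCTION

The ELCP of De Schutter and De Moor (1995) covers many problems for max-plus-linear discrete event systems. De Schutter, Heemels and Bemporad (2002*a*; 2002*b*) showed that an ELCP with $n$ variables, $p$ inequalities, $m$ index sets and bounded surplus variables can be rewritten as an LCP of order $3p+2n+m$. They solved this LCP as a quadratic programming (QP) problem, which had to be restarted because it is nonconvex. Its Hessian has at least $p+n$ negative eigenvalues. They left the search for better reformulations to future research.

In this paper we determine how much of this nonconvexity is unavoidable. There are two very different answers.

- If a solution of the ELCP may correspond to several solutions of the LCP, as in the original reduction, then two negative eigenvalues always suffice. For bounded surplus variables the Hessian can be concave of rank at most one. Theorem 4 gives the optimal inertia for each individual ELCP, at order at most $3p+2n+m+6$.
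- If the correspondence must be one-to-one, as is natural when solutions are to be counted or enumerated, then $n$ negative eigenvalues may be needed (Theorem 7). There are max-plus-algebraic systems for which eleven are possible at order $O(n^2)$, while five are possible only at an order that exceeds any prescribed computable function of $n$ (Theorem 9).

The closest earlier results concern hard instances with little nonconvexity. Pardalos and Vavasis (1991) proved that QP with one negative eigenvalue is NP-hard. Von Stengel (2012) constructed rank-one games with exponentially many equilibria from the triangular matrix of Klee and Minty (1972) and Murty (1980). We use the same matrix. These results do not address the inertia needed for a prescribed solution set, and we know of no earlier determination of it.

The encoding of piecewise linear equations as LCPs is classical and needs no boundedness (Eaves and Lemke, 1981). Mehta (2014) encoded piecewise linear circuits with few inputs as games of low rank, and Lemma 6 uses a similar idea. Theorem 9 adapts the way in which Matoušek *et al.* (2011) apply Novikov's theorem to embeddings. The maps that arise here need not be embeddings, so an additional argument is required.

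Section 2 collects definitions and known results. Sections 3 and 4 treat general and one-to-one reformulations respectively. Section 5 considers the matrix factorization benchmark and the accuracy required of a QP solver.

## 2. BACKGROUND MATERIAL

### 2.1 *The LCP and its inertia*

For $M\in\mathbb R^{N\times N}$ and $q\in\mathbb R^N$, the LCP of order $N$ has solution set
$$Z=\{z \mid z\ge0,\ w=Mz+q\ge0,\ z^Tw=0\}.$$
This is a finite union of polyhedra. The associated QP minimizes $\Phi(z)=z^T(Mz+q)$ subject to $z,w\ge0$, and its Hessian is $H=M+M^T$. The *inertia* $(\nu_+,\nu_-)$ records the numbers of positive and negative eigenvalues of $H$.

Let $L$ be a $\nu_-\times N$ matrix whose rows span the negative eigenspaces of $H$. Then $H$ is positive semidefinite on $\ker L$. With $w'=Mz'+q$, put $\beta(z,z')=z^Tw'+z'^Tw$. This function is affine in each argument, and
$$(z-z')^TM(z-z')=\Phi(z)+\Phi(z')-\beta(z,z'). \tag{1}$$
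The usual argument for monotone LCPs (Cottle *et al.*, 1992) gives the following.

**Lemma 1.** For every $t$, the set $\{z\in Z\mid Lz=t\}$ is convex.

PROOF. For two points of this set, the left side of (1) is nonnegative and the right side is $-\beta(z,z')\le0$. So $\beta(z,z')=0$, and $\Phi$ vanishes on the segment between them. □

### 2.2 *The ELCP and its reformulations*

Let $A\in\mathbb R^{p\times n}$ and $c\in\mathbb R^p$, and let $\phi_1,\dots,\phi_m\subseteq\{1,\dots,p\}$ be nonempty. The components of $s(x)=Ax-c$ are the *surplus variables*. The ELCP has solution set
$$S=\Big\{x \;\Big|\; s(x)\ge0,\ \prod_{i\in\phi_j}s_i(x)=0\text{ for all }j\Big\}.$$
Linear equalities are written as pairs of inequalities.

A *reformulation* is an LCP with real data, together with an affine map $\pi$ such that $\pi(Z)=S$. It is *one-to-one* if $\pi$ is injective on $Z$.

The set $S$ is a union of faces of the polyhedron $\{x\mid s(x)\ge0\}$. We call the maximal nonempty faces contained in $S$ the *cells*. A surplus variable that vanishes at a relative interior point of a convex subset of $S$ vanishes on the whole subset. This gives the following property.

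**(C)** Every nonempty convex subset of $S$ lies in a cell. If it contains a relative interior point of a cell $F$, it lies in $F$.

For a cell $F$, let $I_F$ be the set of indices $i$ such that $s_i$ vanishes identically on $F$. It meets every $\phi_j$. Let $\mathcal E$ be the union of the sets $I_F$. A cell is *exceptional* if some $s_i$ with $i\in\mathcal E$ is unbounded on it. Equivalently, it has a recession direction that is not shared by all cells.

Bounded surplus variables exclude exceptional cells. A common recession cone is also the condition for mixed binary representability in (Jeroslow and Lowe, 1984).

### 2.3 *Max-plus algebra and simplicial complexes*

Write $\oplus$ for the maximum and $\otimes$ for addition. Given a finite simplicial complex $K$, take a real variable $x_\sigma$ for each nonempty face $\sigma$, and consider
$$x_\sigma\oplus0=0\ \text{ for all }\sigma,\qquad \bigotimes_\sigma x_\sigma=-1,\qquad x_\sigma\oplus x_\tau=0\ \text{ if }\sigma\not\subseteq\tau\text{ and }\tau\not\subseteq\sigma. \tag{2}$$
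This is a bounded ELCP with data in $\{0,\pm1\}$ and index sets of size two. Its solutions are the points of a simplex whose supports are chains of faces of $K$. Hence its solution set $S_K$ is a realization of the barycentric subdivision of $K$, and the cells are its maximal simplices. A subcomplex of $K$ corresponds to the intersection of $S_K$ with a coordinate subspace.

### 2.4 *Results from topology*

We abbreviate "piecewise linear" to PL. A *closed* manifold is compact and has no boundary. In topological statements, "polyhedron" means a triangulated space. Besides textbook algebraic topology, we use four results.

**(T1)** A proper PL surjection between locally compact polyhedra with contractible fibers is a homotopy equivalence (Smale, 1957; see also Lacher, 1977).

**(T2)** If a PL surjection from a closed PL manifold onto a polyhedron has collapsible fibers, for example convex polytopes, then the two spaces are PL homeomorphic (Cohen, 1967).

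**(T3)** Every continuous map from the $k$-skeleton of the $(2k+2)$-simplex to $\mathbb R^{2k}$ identifies two points that lie in disjoint faces. This is the van Kampen–Flores theorem (Matoušek, 2003).

**(T4)** For each $d\ge5$ there is a computable sequence of triangulated closed connected $d$-manifolds, each of which is either a PL sphere or not simply connected, such that no algorithm decides which case holds. This is Novikov's theorem (Matoušek *et al.*, 2011, Theorem 3.1).

## 3. THE LEAST INERTIA OF A REFORMULATION

Let $T$ be the $k\times k$ lower triangular matrix with entries 1 on the diagonal and 2 below it. Then $u^TTu=(\mathbf 1^Tu)^2$, where $\mathbf 1$ is the all-1 vector. Let $\gamma=(1,3,\dots,3^{k-1})^T$.

**Lemma 2.** For each $J\subseteq\{1,\dots,k\}$ there are $u$ and $v=\gamma-Tu$ such that $u_i\ge1$, $v_i=0$ for $i\in J$, and $u_i=0$, $v_i\ge1$ for $i\notin J$.

PROOF. The $i$th equation reads $u_i+v_i=3^{i-1}-2\sum_{j<i}u_j$. If $0\le u_j\le3^{j-1}$ for all $j<i$, then the right side lies in $[1,3^{i-1}]$. Assign it to $u_i$ or to $v_i$ as prescribed, and continue by induction. □

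We now add linear constraints to this system while controlling the Hessian.

**Lemma 3.** Let $a\in\mathbb R^k$. Consider the conditions
$$v=\gamma+ha-Tu,\qquad u,v\ge0,\qquad u^Tv=0,\qquad h\ge0, \tag{3}$$
together with $r$ linear inequalities in $u$, $v$, the scalar $h$, and $x\in\mathbb R^n$. The set of $x$ for which these conditions can be met is a linear image of the solution set of an LCP of order $k+r+2n+2$. The inertia of this LCP is $(0,1)$ if $a=0$, is $(1,1)$ if $a=\mathbf 1$, and is always at most $(1,2)$ componentwise.

PROOF. After eliminating $v$, write the inequalities as $G_1u+G_2h+G_3x+g\ge0$. Take $z=(u,h,\theta,x^+,x^-,y)$ with $\theta\in\mathbb R$ and $y\in\mathbb R^r$. Put $x=x^+-x^-$, and define the complementary variables by
$$\begin{aligned}
w_u&=\gamma+ha-Tu-2\theta\mathbf 1-G_1^Ty, & w_{+}&=-G_3^Ty,\\
w_h&=a_1\theta-G_2^Ty, & w_{-}&=G_3^Ty,\\
w_\theta&=-\theta-\mathbf 1^Ty, & w_y&=G_1u+G_2h+G_3x+g+\theta\mathbf 1 .
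\end{aligned}$$
The conditions $z\ge0$ and $w_\theta\ge0$ force $\theta=0$ and $y=0$. Then $w_h,w_\theta,w_+,w_-$ vanish, and what remains is (3) with the given inequalities.

All terms containing $y$ cancel in the quadratic form, which equals
$$z^TMz=-(\mathbf 1^Tu+\theta)^2+h\,(a^Tu+a_1\theta).$$
For $a=0$ this is minus a square. For $a=\mathbf 1$ it is a product of two independent linear forms. In general, the second term adds at most one positive and one negative square. □

**Theorem 4.** Consider any ELCP, and define $(\mu_+,\mu_-)$ by the following table.

| Solution set | $(\mu_+,\mu_-)$ |
|---|---|
| convex or empty | $(0,0)$ |
| nonconvex, no exceptional cell | $(0,1)$ |
| one or two exceptional cells | $(1,1)$ |
| three or more exceptional cells | $(1,2)$ |

Every reformulation, of any order, satisfies $\nu_+\ge\mu_+$ and $\nu_-\ge\mu_-$. Some reformulation of order at most $3p+2n+m+6$ attains both bounds.

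PROOF. By (C), a nonempty convex solution set is a single cell, which is not exceptional. So the four cases are disjoint. We first give the constructions and then prove the lower bounds.

*Constructions.* Choose $D\ge1$ such that $\sum_{i\in\mathcal E}s_i\le D$ on all non-exceptional cells.

(1) Suppose $S$ is convex or empty. Then $S=\{x\mid Gx+g\ge0\}$ with $p+1$ rows: append to $s(x)\ge0$ either $\sum_{i\in I_S}s_i(x)\le0$ or $-1\ge0$. Use the variables $(x^+,x^-,y)$ with
$$w_\pm=\mp G^Ty,\qquad w_y=G(x^+-x^-)+g.$$
The matrix is skew-symmetric. Every solution has $x^+-x^-\in S$, and every point of $S$ is obtained with $y=0$.

(2) Suppose there is no exceptional cell. Apply Lemma 3 with $k=p$, $a=0$ and
$$s(x)\ge0,\qquad s_i(x)\le Dv_i\ \ (i\in\mathcal E),\qquad \sum_{i\in\phi_j\cap\mathcal E}u_i\ge1\ \ (1\le j\le m). \tag{4}$$
In any solution, each $\phi_j\cap\mathcal E$ contains an $i$ with $u_i>0$. Then $v_i=0$ and $s_i(x)=0$, so $x\in S$. Conversely, for $x$ in a cell $F$, use Lemma 2 with $J=I_F$.

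(3) Suppose the exceptional cells are $F_1$ and $F_2$, possibly equal. Apply Lemma 3 with $k=p+2$ and $a=\mathbf 1$. Keep the first two groups of inequalities in (4), and replace the third by
$$v_{p+1}+\sum_{i\in\phi_j\cap\mathcal E}u_i\ge1\quad(1\le j\le m),$$
$$\sum_{i\in I_{F_1}}s_i(x)\le D(u_{p+1}+u_{p+2}),\qquad \sum_{i\in I_{F_2}}s_i(x)\le D(u_{p+1}+v_{p+2}).$$
If $v_{p+1}=0$, then $x\in S$ as before. Otherwise $u_{p+1}=0$, and since $u_{p+2}v_{p+2}=0$ we get $x\in F_1\cup F_2$. Conversely, every $x\in S$ is obtained:

- For $x$ in a non-exceptional cell $F$, take $h=0$ and use Lemma 2 with $J=I_F\cup\{p+1\}$.
- For $x\in F_1$, take $h$ large and $u=0$.
- For $x\in F_2$, take $h$ large, $u_{p+2}=\gamma_{p+2}+h$, and all other $u_i=0$.

The order is at most $(p+2)+(2p+m+2)+2n+2$.

(4) For an arbitrary ELCP, apply Lemma 3 with $k=p$, $a=\gamma$ and
$$0\le s(x)\le v,\qquad \sum_{i\in\phi_j}u_i\ge1\quad(1\le j\le m).$$
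Again every solution has $x\in S$. Given $x\in S$, let $h=\max_i s_i(x)$, take the vectors of Lemma 2 for $J=\{i\mid s_i(x)=0\}$, and multiply them by $1+h$.

*Lower bounds.* Fix a reformulation. If $\nu_-=0$, then $Z$ and $S$ are convex by Lemma 1. It remains to treat exceptional cells.

Let $F$ be exceptional. Its relative interior contains a ray along which some $s_i$ with $i\in\mathcal E$ tends to infinity. One of the finitely many polyhedra that make up $Z$ has an image containing points arbitrarily far along this ray. The function $s_i\circ\pi$ is unbounded on that polyhedron, so it increases strictly along one of its recession directions $d$. We obtain a ray
$$R_F=z+\mathbb R_+d\subseteq Z$$
with $\pi(z)$ in the relative interior of $F$. By (C), $\pi(R_F)$ lies in $F$, and therefore in its relative interior.

The inclusion $R_F\subseteq Z$ gives
$$d\ge0,\qquad Md\ge0,\qquad d^TMd=0,\qquad d^Tw+z^TMd=0.$$
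For all $z'\in Z$ it follows that
$$d^TH(z'-z)=d^Tw'+z'^TMd\ge0, \tag{5}$$
and equality implies $z'+\mathbb R_+d\subseteq Z$.

Choose a cell $F'$ on which $s_i$ vanishes, and choose $z'\in Z$ with $\pi(z')$ in its relative interior. If equality held in (5), then (C) would give $\pi(z'+\mathbb R_+d)\subseteq F'$. This is impossible, since $s_i\circ\pi$ increases along $d$. Hence $Hd\ne0$. As $d^THd=0$, the matrix $H$ is indefinite. Thus one exceptional cell forces $\nu_+\ge1$ and $\nu_-\ge1$.

Finally, suppose $\nu_-=1$, so that $L$ is a row vector. If $Ld\ne0$, then $L(R_F)$ is a half-line. If $Ld=0$, then $Hd$ is orthogonal to $\ker L$, because $H$ is positive semidefinite there and $d^THd=0$. So $Hd$ is a nonzero multiple of $L^T$. By (5), the constant value of $L$ on $R_F$ is then its maximum or its minimum over $Z$.

Call $F$ *upper* if $L(R_F)$ is unbounded above or equals $\{\max L(Z)\}$, and define *lower* similarly. We have shown that every exceptional cell is upper or lower. For two upper cells, the sets $L(R_F)$ are either both unbounded above or both equal to $\{\max L(Z)\}$. So they intersect. By Lemma 1, a convex subset of $S$ then meets the relative interiors of both cells, and (C) shows that the cells coincide. The same holds for lower cells. Hence there are at most two exceptional cells. □

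*Remark 5.* Construction (4) is written down directly from the data and needs no bounds. If all surplus variables have a known bound $D$ on $S$, then construction (2) works with $\{1,\dots,p\}$ in place of $\mathcal E$. Both have order $3p+2n+m+2$. We do not claim that the applicable row of the table can be found efficiently.

All rows occur. The equation $x_1\oplus\dots\oplus x_k=0$ has least inertia $(0,0)$ for $k=1$, $(1,1)$ for $k=2$, and $(1,2)$ for $k\ge3$. With the added bounds $x_i\ge-1$, it has least inertia $(0,1)$ for every $k\ge2$.

## 4. ONE-TO-ONE REFORMULATIONS

In this section $S$ is bounded and has more than one point. Let $\nu^*(S)$ be the least $\nu_-$ of a one-to-one reformulation. Let $\operatorname{emb}(S)$ be the least $d$ such that $S$ has a PL embedding in $\mathbb R^d$.

**Lemma 6.**

(a) If $\nu^*(S)\le d$, then there is a PL map $f:S\to\mathbb R^d$ with convex fibers.

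(b) Suppose an embedding $\iota:S\to\mathbb R^d$ is affine on each simplex of a triangulation of $S$ with $\kappa$ simplices. Then there is a one-to-one reformulation of order $O(\kappa(n+d))$ with $\nu_-\le d$.

PROOF. (a) Each polyhedron in $Z$ is mapped injectively and affinely into a bounded set, so it is bounded. Thus $\pi|_Z$ is a PL homeomorphism of compact polyhedra. Take $f=L\circ(\pi|_Z)^{-1}$, padded with zero coordinates if necessary. Its fibers are affine images of the sets in Lemma 1.

(b) After a translation, $X=\iota(S)$ lies in $\mathbb R^d_+$. For each simplex $\sigma$, describe $\iota(\sigma)$ by at most $2d+1$ linear inequalities, and let $\rho_\sigma(t)\ge0$ be their largest violation at $t$. Let $\xi_\sigma:\mathbb R^d\to\mathbb R^n$ be an affine map that agrees with $\iota^{-1}$ on $\iota(\sigma)$. With minima taken componentwise, define
$$\rho=\min_\sigma\rho_\sigma,\qquad \xi=\min_\sigma\,(\xi_\sigma+\Lambda\rho_\sigma\mathbf 1).$$
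The zero set of $\rho$ is $X$.

For large $\Lambda$ we have $\xi=\iota^{-1}$ on $X$. To see this, it suffices to show that $\xi_\sigma+\Lambda\rho_\sigma\mathbf 1\ge\xi_\tau$ on $\iota(\tau)$ for all $\sigma,\tau$. Subdivide $\iota(\tau)$ into simplices on which $\rho_\sigma$ is affine. At each of the finitely many vertices, either $\rho_\sigma>0$ or $\xi_\sigma=\xi_\tau$. So a sufficiently large $\Lambda$ works.

Evaluating $\rho$ and $\xi$ takes affine operations and $O(\kappa(n+d))$ maxima or minima of two numbers. Each of the latter can be expressed with one operation $\max(0,\cdot)$. We obtain a sequence
$$y_i=\max\big(0,\alpha_i(t,y_1,\dots,y_{i-1})\big),\qquad i=1,\dots,r, \tag{6}$$
with affine $\alpha_i$, such that $y_r=\rho(t)$ and $\xi(t)=\pi(t,y)$ for an affine map $\pi$.

For $\varepsilon>0$, consider the LCP in $z=(t,y)$ given by
$$w_t=-y_r\mathbf 1,\qquad w_{y_i}=\varepsilon^{2i}\big(y_i-\alpha_i(t,y_1,\dots,y_{i-1})\big).$$
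The conditions on the pairs $(y_i,w_{y_i})$ are equivalent to (6). Given these, the conditions on $(t,w_t)$ are equivalent to $t\in X$. Hence $\pi$ maps $Z$ bijectively onto $S$.

The $y$-block of $M$ is $\Delta^2(I-U)$, where $\Delta=\operatorname{diag}(\varepsilon^i)$ and $U$ is strictly lower triangular. This block is congruent to $I-\Delta U\Delta^{-1}$, which tends to $I$ as $\varepsilon\to0$. For small $\varepsilon$, the Hessian is therefore positive definite on the subspace $t=0$, which has codimension $d$. □

**Theorem 7.** For a bounded solution set $S\subseteq\mathbb R^n$ with more than one point,
$$\nu^*(S)\le\operatorname{emb}(S)\le\min(n,\ 2\dim S+1).$$
If $S$ is a closed PL manifold, then $\nu^*(S)=\operatorname{emb}(S)$. The value $\nu^*(S)=n$ occurs for every $n\ge1$, and the value $\nu^*(S)=2\dim S+1$ occurs in every dimension.

PROOF. The inequalities follow from Lemma 6(b) and general position.

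Let $S$ be a closed PL manifold. The nonempty fibers of the map $f$ in Lemma 6(a) are convex polytopes. By (T2), $f(S)$ is PL homeomorphic to $S$, so $\operatorname{emb}(S)\le\nu^*(S)$. In particular, the boundary of an $n$-simplex, which is an ELCP with one index set, has $\nu^*=n$.

Finally, let $K$ be the $k$-skeleton of the $(2k+2)$-simplex. If $\nu^*(S_K)\le2k$, then by Lemma 6(a) and (T3) a convex subset of $S_K$ meets two disjoint faces of $K$. No simplex of the barycentric subdivision does so, which contradicts (C). □

By (2), every closed PL manifold occurs as a solution set. For example, a closed connected surface requires exactly three negative eigenvalues if it is orientable, and exactly four otherwise.

The next lemma deals with a manifold from which a simplex has been removed, where (T2) does not apply.

**Lemma 8.** Let $\Sigma$ be a triangulated closed connected $d$-manifold with $d\ge3$. Let $K$ be obtained by deleting the interior of one $d$-simplex. If $\nu^*(S_K)\le d$, then $\Sigma$ is simply connected.

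PROOF. Write $S=S_K$, and let $B\subseteq S$ correspond to the boundary of the deleted simplex. Take $f:S\to\mathbb R^d$ from Lemma 6(a), and put $X=f(S)$ and $Y=f(B)$.

Since $B$ is the intersection of $S$ with a linear subspace, $f|_B$ also has convex fibers. By (T1), $X$ is homotopy equivalent to $S$, and $Y$ is homotopy equivalent to the $(d-1)$-sphere $B$. In particular, $Y$ is simply connected.

We claim that $X\setminus Y$ is open in $\mathbb R^d$. Let $t\in X\setminus Y$. The fiber $C=f^{-1}(t)$ is a convex polytope inside the $d$-manifold $S\setminus B$, which has no boundary. Apply (T1) to $f$ and to its proper restriction $S\setminus C\to X\setminus\{t\}$. Together with excision and Alexander–Lefschetz duality, this gives
$$H_d(X,X\setminus\{t\};\mathbb Z_2)\cong H_d(S,S\setminus C;\mathbb Z_2)\cong H^0(C;\mathbb Z_2)\ne0 .$$
So the link of $t$ in $X$ is a subpolyhedron of a $(d-1)$-sphere with nonzero homology in dimension $d-1$. It must be the whole sphere, which proves the claim.

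Regard $X$ as a subpolyhedron of the sphere $\mathbb S^d$. By the claim, $W=\mathbb S^d\setminus(X\setminus Y)$ is a closed subpolyhedron, with $X\cup W=\mathbb S^d$ and $X\cap W=Y$. It is connected, since $Y$ is connected and a component of $W$ missing $Y$ would be open and closed in $\mathbb S^d$.

By van Kampen's theorem, the trivial fundamental group of $\mathbb S^d$ is the free product of the fundamental groups of $X$ and $W$. Hence $X$ is simply connected, and so is $K$. The complex $\Sigma$ has the same 2-skeleton as $K$, so it is simply connected too. □

**Theorem 9.** Fix $d\ge5$. Consider the systems (2) with $\dim K=d$, and let $n$ denote the number of variables.

(a) Each has a one-to-one reformulation of order $O(n^2)$ with $\nu_-\le2d+1$.

(b) It is undecidable whether such a system has a one-to-one reformulation with $\nu_-\le d$.

(c) For every computable function $\Psi:\mathbb N\to\mathbb N$, there is such a system that has one-to-one reformulations with $\nu_-\le d$, all of which have order greater than $\Psi(n)$.

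PROOF. (a) For fixed $d$, the barycentric subdivision has $O(n)$ simplices. Placing its vertices in general position in $\mathbb R^{2d+1}$ gives an embedding that is affine on each simplex. Apply Lemma 6(b).

(b) Take $\Sigma$ from (T4) and form $K$ as in Lemma 8. If $\Sigma$ is a PL sphere, then $K$ is a PL $d$-ball, and $\nu^*(S_K)\le d$ by Lemma 6(b). Otherwise $\nu^*(S_K)>d$ by Lemma 8. A decision algorithm would contradict (T4).

(c) For given $K$ and $N$, consider the following statement: there exist $M$, $q$ of order $N$, an affine map $\pi$, and a $d\times N$ matrix $L'$, such that $M+M^T$ is positive semidefinite on $\ker L'$ and $\pi$ maps $Z$ bijectively onto $S_K$. It holds precisely when a one-to-one reformulation of order $N$ with $\nu_-\le d$ exists.

This is a first-order sentence over the reals, so it is decidable (Tarski, 1951). If (c) failed for some $\Psi$, then testing all $N\le\Psi(n)$ would decide the problem in (b). □

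## 5. CONSEQUENCES FOR THE QP APPROACH

The benchmark of De Schutter *et al.* (2002*a*) asks for $P\in[-b,b]^{\ell\times2}$ and $Q\in[-b,b]^{2\times\ell}$ with $P\otimes Q=C$, where $(P\otimes Q)_{ij}=\max_k(p_{ik}+q_{kj})$ and $b>0$. Their LCP has at least $p+n=2\ell^2+12\ell$ negative eigenvalues. Theorem 4 reduces this number to at most one. For one-to-one reformulations, the worst case is linear in $\ell$.

**Proposition 10.** If all entries of $C$ equal the real number $0$, then $\ell\le\nu^*(S)\le4\ell$. The upper bound holds for every $C$ with more than one solution.

PROOF. The upper bound is Theorem 7 with $n=4\ell$.

For a unit vector $u\in\mathbb R^\ell$, let $P(u)$ have $i$th row $\big(-b\max(u_i,0),\,-b\max(-u_i,0)\big)$. Then $(P(u),0)\in S$. Suppose $\nu^*(S)\le\ell-1$. By Lemma 6(a) and the Borsuk–Ulam theorem, there is a $u$ such that $(P(u),0)$ and $(P(-u),0)$ lie in one convex subset of $S$. Choose $i$ with $u_i\ne0$. At the midpoint, both entries in row $i$ of $P$ are negative and $Q=0$. So the midpoint is not a solution, a contradiction. □

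The constructions of Section 3 contain numbers of magnitude about $3^p$. Some loss of accuracy is unavoidable: with a fixed number of negative eigenvalues, points far from any solution can have exponentially small relative objective value.

**Proposition 11.** Consider any reformulation with $1\le\nu_-\le n$ of the ELCP $0\le x_i\le1$, $x_i(1-x_i)=0$, $i=1,\dots,n$. Choose one preimage in $Z$ for each of its $2^n$ solutions, and let $\Gamma$ be the maximum of $\Phi$ on their convex hull $V$. Then the QP has a feasible point $\bar z$ such that $\pi(\bar z)$ has distance $1/2$ from $S$ in the maximum norm, and
$$\Phi(\bar z)\le6\cdot2^{-n/\nu_-}\,\Gamma .$$

PROOF. At the midpoint of two chosen points $z,z'$, the value of $\Phi$ is $\beta(z,z')/4$. Since $\beta$ is affine in each argument, $0\le\beta\le4\Gamma$ on $V\times V$.

Let $\lambda_0=2^{-n/\nu_-}\le1/2$ and $\lambda_0<\lambda<1$. As $z$ ranges over the chosen points, the $2^n$ sets $(1-\lambda)Lz+\lambda L(V)$ lie in $L(V)$. Comparing volumes in the affine hull of $L(V)$ shows that two of them meet. So there are distinct chosen points $z,z'$ and points $y,y'\in V$ such that
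$$\zeta=(1-\lambda)z+\lambda y,\qquad \zeta'=(1-\lambda)z'+\lambda y'$$
satisfy $L\zeta=L\zeta'$. Using (1), $2\Phi(\zeta)=\beta(\zeta,\zeta)$, and $\beta(z,z)=\beta(z',z')=0$, we get
$$(1-\lambda)^2\beta(z,z')\le\beta(\zeta,\zeta')\le\Phi(\zeta)+\Phi(\zeta')\le4\Gamma\big(1-(1-\lambda)^2\big).$$
Let $\lambda$ decrease to $\lambda_0$. As there are finitely many pairs, one of them satisfies
$$\beta(z,z')/4\le\big((1-\lambda_0)^{-2}-1\big)\Gamma\le6\lambda_0\Gamma.$$
Take $\bar z$ to be its midpoint. □

## 6. CONCLUSIONS AND FUTURE RESEARCH

We have determined the least inertia of an LCP reformulation of every ELCP. It depends only on whether the solution set is convex and on the number of exceptional cells. For one-to-one reformulations of bounded problems, the least number of negative eigenvalues equals the PL embedding dimension on closed PL manifolds, and it is not computable in general.

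Two questions remain open. The first is whether the converse of Lemma 6(a) holds, which would characterize $\nu^*(S)$ for all bounded ELCPs. The second is whether $\nu^*(S)\le d$ is decidable for $d=2,3,4$. We have not tested the new reformulations numerically, and Proposition 11 shows that such tests will have to weigh the number of negative eigenvalues against the required accuracy.
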